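# A short proof of the convergence rates for covariate-adjusted precision matrix estimation

Claude

*Autonomous unpublished manuscript*

## Summary

Cai et al. (2013) estimate the error precision matrix of a sparse multivariate regression by two constrained $\ell_1$ minimizations, and their main theorem gives the rate of convergence in spectral norm. We give a short proof from first principles. The first-stage constraint and a difference of two squares control the residual covariance matrix directly, so no prediction error has to be estimated. One scalar inequality replaces the truncation arguments in both stages, and one Chernoff bound supplies all the probability. The resulting bounds hold in finite samples, have explicit constants and need weaker assumptions. An example shows that the mean-zero convention for the covariates in the original proof cannot be dropped unless the residuals are centred.

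*Some key words*: Constrained $\ell_1$ minimization; Dantzig selector; Multivariate regression; Residual covariance; Spectral norm.

## 1. Introduction

Two genes influenced by the same genetic variant can appear dependent without interacting. A gene network should therefore be estimated after such effects have been removed, which leads to estimating the precision matrix of the errors in a high-dimensional regression. The theoretical question is whether accuracy is lost when residuals take the place of the unobserved errors.

Several estimators have been analysed. Yin & Li (2011) used a joint penalized likelihood, and Yin & Li (2013) used two penalized fits in sequence. Cai et al. (2013) combined the Dantzig selector (Candès & Tao, 2007) with the precision matrix estimator of Cai et al. (2011). Their main result, Theorem 4, gives the spectral norm rate that is available when the regression coefficients are known; see Cai et al. (2016) for its optimality. Chen et al. (2016) studied a scaled lasso procedure, while Chen et al. (2018) and Lv et al. (2022) studied alternating gradient methods. These later papers concern other estimators, and we know of no later proof for the original one.

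The proof of Cai et al. (2013) splits each row of the coefficient error by truncation and obtains rowwise and entrywise rates. It then expands the residual covariance matrix, bounds a cross term, and bounds a quadratic term using both rates and a further tail estimate. Finally it repeats the truncation for the precision matrix.

In this paper we keep their overall plan, which is to show that each true parameter is feasible for its programme, and remove most of the work inside it. The first-stage constraint already says that the residuals are nearly orthogonal to the covariates. Once the change in the covariance matrix is factored to use this fact, the quadratic term disappears, and with it a factor in the sparsity assumption. Both truncations give way to a coordinatewise triangle inequality, which applies directly to the symmetrized estimator. No external lemma is used. The devices have precedents, which are credited in the Appendix where they occur.

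## 2. Two-stage covariate-adjusted precision matrix estimation

### 2·1. *Model and notation*

We observe $n$ independent copies $(x_k,y_k)$ of $(x,y)\in\mathbb R^q\times\mathbb R^p$, where $pq\geq2$ and
$$y=\Gamma_0x+z. \tag{1}$$
The error $z$ is independent of $x$, with mean zero, covariance matrix $\Sigma_0=(\sigma^0_{ij})$ and precision matrix $\Omega_0=(\omega^0_{ij})=\Sigma_0^{-1}$. Put $\Sigma_x=\operatorname{cov}(x)$ and $r_n=\{\log(pq)/n\}^{1/2}$. A bar denotes a sample mean.

For vectors and matrices, $|\cdot|_1$ and $|\cdot|_\infty$ are the sum and the maximum of the absolute entries. We write $\|\cdot\|_{L_\infty}$ for the largest absolute row sum, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The inequality $|BG|_\infty\leq\|B\|_{L_\infty}|G|_\infty$ and its transpose are used without comment.

### 2·2. *Estimation of $\Gamma_0$*

With $S_{xy}=n^{-1}\sum_k(y_k-\bar y)(x_k-\bar x)^{\mathrm T}$ and $S_{xx}=n^{-1}\sum_k(x_k-\bar x)(x_k-\bar x)^{\mathrm T}$, take any
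$$\hat\Gamma\in\arg\min\{|\Gamma|_1:|S_{xy}-\Gamma S_{xx}|_\infty\leq\lambda_n\}. \tag{2}$$
The objective and the constraint both separate over rows. Hence each row of $\hat\Gamma$ has $\ell_1$ norm at most that of the corresponding row of any feasible matrix.

### 2·3. *Estimation of $\Omega_0$*

Let $\hat z_k=y_k-\hat\Gamma x_k$, and let $m$ be the mean of these residuals. We treat two cases together:
$$
\begin{aligned}
&\text{uncentred:}&S_{yy}&=n^{-1}\textstyle\sum_k\hat z_k\hat z_k^{\mathrm T},&&E(x)=0;\\
&\text{centred:}&S_{yy}&=n^{-1}\textstyle\sum_k(\hat z_k-m)(\hat z_k-m)^{\mathrm T},&&E(x)\text{ unrestricted}.
\end{aligned}\tag{3}
$$
The first is the setting of Cai et al. (2013), who display the uncentred formula and set $E(x)=0$ at the start of their proofs. The second results from substituting $\hat\Gamma$ into their centred equation (2), as their text describes.

Take any
$$\hat\Omega_1=(\hat\omega^1_{ij})\in\arg\min\{|\Omega|_1:|I-S_{yy}\Omega|_\infty\leq\tau_n\}. \tag{4}$$
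This programme separates over columns. The final estimator $\hat\Omega$ is symmetric: for $i\leq j$, its entries $\hat\omega_{ij}=\hat\omega_{ji}$ equal whichever of $\hat\omega^1_{ij}$ and $\hat\omega^1_{ji}$ is smaller in absolute value, with ties broken arbitrarily.

## 3. Rates of convergence of the estimators

### 3·1. *Convergence rates of $\hat\Gamma-\Gamma_0$*

The conditions are those of Cai et al. (2013). Throughout, $0\leq\delta_1,\delta_2<1$ and $0^0=0$.

*Condition* 1. We have $\log(p\vee q)=o(n)$. For constants $\eta,K>0$, $\max_j\sigma^0_{jj}\leq K$ and $E\{\exp(\eta v^2)\}\leq K$ whenever $v$ is a coordinate of $x$, or a coordinate of $z$ or $\Omega_0z$ divided by its standard deviation.

*Condition* 2. The matrix $\Gamma_0=(\gamma^0_{ij})$ satisfies $\max_i\sum_j|\gamma^0_{ij}|^{\delta_1}\leq s_1(q)$.

*Condition* 3. We have $\max_i\sum_j|\omega^0_{ij}|^{\delta_2}\leq s_2(p)$, $\|\Omega_0\|_{L_\infty}\leq M_p$ and $\lambda_{\max}(\Omega_0)/\lambda_{\min}(\Omega_0)\leq C_0$.

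*Condition* 4. We have $\|\Sigma_x^{-1}\|_{L_\infty}\leq N_q$.

Taking $C_0=1$ when Condition 3 is not assumed, define
$$b=(K+3)/\eta,\qquad A=4b^2(K\vee C_0)^{1/2},\qquad \rho_n=s_1(q)(N_q\lambda_n)^{1-\delta_1}.$$

**Theorem 1.** *Suppose that Conditions 1, 2 and 4 hold and that*
$$Ar_n\leq\lambda_n\leq1/2,\qquad\rho_n\leq1/6. \tag{5}$$
*Then, with probability at least $1-32/(pq)$,*
$$\|\hat\Gamma-\Gamma_0\|_{L_\infty}\leq6\rho_n,\qquad|\hat\Gamma-\Gamma_0|_\infty\leq3N_q\lambda_n. \tag{6}$$

Multiplying the two bounds gives $p^{-1}\|\hat\Gamma-\Gamma_0\|_F^2\leq18N_q\lambda_n\rho_n$. Thus Theorem 1 contains Theorems 1 and 2 of Cai et al. (2013). The second stage needs only the first bound in (6).

### 3·2. *Convergence rates of $\hat\Omega-\Omega_0$*

**Theorem 2.** *Suppose that Conditions 1–4 and (5) hold and that $\tau_n\geq(1+18M_p\rho_n)\lambda_n$. In either case of (3), with probability at least $1-32/(pq)$,*
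$$|\hat\Omega-\Omega_0|_\infty\leq2M_p\tau_n,\qquad\|\hat\Omega-\Omega_0\|_2\leq\|\hat\Omega-\Omega_0\|_{L_\infty}\leq2s_2(p)(2M_p\tau_n)^{1-\delta_2}.$$

Theorem 4 of Cai et al. (2013), together with its entrywise companion, is the following special case. Assumptions (7) and (8) are their (7) and (12), rearranged.

**Theorem 3.** *Suppose that Conditions 1–4 hold and that, for a constant $C$,*
$$s_1(q)(N_qr_n)^{1-\delta_1}=o(1), \tag{7}$$
$$(1+M_p)N_q\,s_1(q)(N_qr_n)^{1-\delta_1}\leq C. \tag{8}$$
*Let $\lambda_n=C_1r_n$ and $\tau_n=C_2r_n$, with constants $C_1\geq A$ and $C_2\geq C_1(1+18bCC_1)$. In either case of (3), for all large $n$ and with probability at least $1-32/(pq)$,*
$$\|\hat\Omega-\Omega_0\|_2\leq4C_2M_p^{1-\delta_2}s_2(p)\left\{\frac{\log(pq)}n\right\}^{(1-\delta_2)/2},\qquad|\hat\Omega-\Omega_0|_\infty\leq2C_2M_p\left\{\frac{\log(pq)}n\right\}^{1/2}.$$

Assumption (8) serves only to keep $M_p\rho_n$ bounded. Its leading factor $N_q$ can therefore be omitted, with a change in the constant $C_2$.

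Two points in the original presentation need care. The assumption $E(x)=0$ is said there to lose no generality. Also, the entrywise result, their Theorem 5, is stated without (8), although its proof uses it. The next result shows that neither assumption can simply be deleted. It plays no part in the proofs of Theorems 1–3.

**Proposition 1.** *Let $\lambda_n=C_1r_n$ with a constant $C_1\geq2A$, and let $\tau_n\geq0$ be arbitrary.*

(i) *There is a model with $E(x)\neq0$, satisfying Conditions 1–4, (7) and (8), in which the uncentred formula for $S_{yy}$ violates the spectral norm rate of Theorem 3 with probability tending to one.*

(ii) *There is a model with $E(x)=0$, satisfying Conditions 1–4 and (7), in which $|\hat\Omega-\Omega_0|_\infty\geq M_p/2$ with probability tending to one.*

## 4. Graphical model selection consistency

For Gaussian errors, the nonzero off-diagonal entries of $\Omega_0$ are the edges of the covariate-adjusted graph. Let $\theta_{\min}$ be the smallest absolute value of a nonzero entry of $\Omega_0$, and work on the event of Theorem 2. If $\theta_{\min}>2M_p\tau_n$, every nonzero entry is estimated with its correct sign. Every zero entry has an estimate of size at most $2M_p\tau_n$, so if $\theta_{\min}>6M_p\tau_n$, thresholding at $4M_p\tau_n$ recovers the whole sign pattern. This gives the conclusions of Theorems 6 and 7 of Cai et al. (2013) under the assumptions of Theorem 3.

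## 5. Extension

Since the second stage uses no entrywise bound on $\hat\Gamma-\Gamma_0$, Condition 4 can be relaxed to an eigenvalue condition. Chen et al. (2016) use a condition of this kind for their scaled lasso procedure.

**Theorem 4.** *Replace Condition 4 by $\lambda_{\min}(\Sigma_x)\geq1/N_q$. Then the first bound in (6) and all of Theorem 2 remain valid when $\rho_n$ is replaced by $2\rho_n$ in the assumptions and conclusions. Theorem 3 remains valid with 36 in place of 18.*

## Appendix

### *Proofs of the theorems*

Let $X$, $Z$ and $\hat Z$ have $k$th columns $n^{-1/2}x_k$, $n^{-1/2}z_k$ and $n^{-1/2}\hat z_k$, with sample means first subtracted in the centred case. Put $\Delta=\hat\Gamma-\Gamma_0$ and $D=\|\Delta\|_{L_\infty}$. In both cases
$$\hat Z=Z-\Delta X,\qquad S_{yy}=\hat Z\hat Z^{\mathrm T}.$$

The first lemma is the standard Chernoff argument. It replaces the repeated appeals to an inequality of Cai & Liu (2011) in the original proof.

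**Lemma A1.** *Suppose that Conditions 1 and 3 hold and $r_n\leq1$. With probability at least $1-32/(pq)$, all entries of*
$$\bar x-E(x),\quad\bar z,\quad S_{xx}-\Sigma_x,\quad S_{xy}-\Gamma_0S_{xx},\quad ZX^{\mathrm T},\quad ZZ^{\mathrm T}\Omega_0-I \tag{A1}$$
*are at most $Ar_n$ in absolute value. Condition 3 is needed only for the last matrix.*

*Proof.* Jensen's inequality for a standardized coordinate gives $K\geq e^\eta$. Hence $A\geq b\geq1$, and we may add the constant 1 to the variables $v$ in Condition 1, making $1+q+2p\leq4pq$ in all. For any pair $v,v'$ of them, $\xi=\pm\eta vv'$ satisfies $E(e^{|\xi|})\leq K$, by $2|vv'|\leq v^2+v'^2$ and convexity. Comparing power series gives $e^{r_n\xi}\leq1+r_n\xi+r_n^2e^{|\xi|}$, so $E\exp\{r_n(\xi-E\xi)\}\leq\exp(Kr_n^2)$. By Markov's inequality,
$$\operatorname{pr}\{\bar\xi-E\xi>(K+3)r_n\}\leq\exp(-3nr_n^2)=(pq)^{-3}.$$

Thus, outside an event of probability at most $2(4pq)^2(pq)^{-3}$, the sample mean of every product $vv'$ is within $br_n$ of its expectation. Since $|Ev|\leq(K/\eta)^{1/2}\leq b$, every product $\bar v\bar v'$ is then within $3b^2r_n$ of $(Ev)(Ev')$, and every sample covariance is within $4b^2r_n$ of its population value.

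Now $S_{xy}-\Gamma_0S_{xx}$ is the sample covariance of $z$ and $x$, while $E(zx^{\mathrm T})=0$ and $E\{z(\Omega_0z)^{\mathrm T}\}=I$. So each entry in (A1) is one of these deviations multiplied by $1$, by $(\sigma^0_{ii})^{1/2}\leq K^{1/2}$, or by $(\sigma^0_{ii}\omega^0_{jj})^{1/2}\leq\{\lambda_{\max}(\Omega_0)/\lambda_{\min}(\Omega_0)\}^{1/2}\leq C_0^{1/2}$. $\square$

The second lemma is the cone inequality of $\ell_1$ minimization (Candès et al., 2006), written coordinatewise so that no index set has to be chosen. Its final bound is obtained by truncation, with larger constants, in Cai et al. (2011, 2013, 2016); see also Han et al. (2015, Theorem 4.1).

**Lemma A2.** *Let $|\hat\beta|_1\leq|\beta|_1$ and $\sum_j|\beta_j|^\delta\leq s$, where $0\leq\delta<1$. Then $h=\hat\beta-\beta$ satisfies*
$$|h|_1\leq2\sum_j\min(|h_j|,|\beta_j|)\leq2s|h|_\infty^{1-\delta}.$$

*Proof.* The triangle inequality gives $|h_j|+|\beta_j|-|\hat\beta_j|\leq2\min(|h_j|,|\beta_j|)$, and the minimum is at most $|h|_\infty^{1-\delta}|\beta_j|^\delta$. Sum over $j$. $\square$

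From here on we work on the event of Lemma A1, and the arguments are deterministic. By (5), the entries in (A1) are bounded by $\lambda_n$.

*Proof of Theorem* 1. Both $\Gamma_0$ and $\hat\Gamma$ are feasible in (2), so
$$|\Delta\Sigma_x|_\infty\leq|\Delta S_{xx}|_\infty+|\Delta(\Sigma_x-S_{xx})|_\infty\leq\lambda_n(2+D). \tag{A2}$$
Hence $|\Delta|_\infty\leq N_q\lambda_n(2+D)$. Lemma A2, applied to each row, gives
$$D\leq2\rho_n(2+D)^{1-\delta_1}\leq2\rho_n(2+D)\leq4\rho_n+D/3. \tag{A3}$$
Therefore $D\leq6\rho_n\leq1$ and $|\Delta|_\infty\leq3N_q\lambda_n$. $\square$

The next proof rests on two identities. The first is a difference of two squares; a scalar argument of the same kind is used for the noise level in the scaled lasso (Sun & Zhang, 2012). The second underlies the entrywise bound of Cai et al. (2013).

*Proof of Theorem* 2. In the centred case, $\hat ZX^{\mathrm T}$ is exactly the matrix $S_{xy}-\hat\Gamma S_{xx}$ constrained in (2). In the uncentred case it has the additional term $(\bar z-\Delta\bar x)\bar x^{\mathrm T}$, whose entries are bounded by $(1+D)\lambda_n^2\leq\lambda_n$. Either way $|\hat ZX^{\mathrm T}|_\infty\leq2\lambda_n$, and (A1) gives $|ZX^{\mathrm T}|_\infty\leq\lambda_n$. Since
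$$S_{yy}-ZZ^{\mathrm T}=(\hat Z-Z)\hat Z^{\mathrm T}+Z(\hat Z-Z)^{\mathrm T}=-\Delta(\hat ZX^{\mathrm T})^{\mathrm T}-(ZX^{\mathrm T})\Delta^{\mathrm T},$$
we have $|S_{yy}-ZZ^{\mathrm T}|_\infty\leq3\lambda_nD$. Consequently
$$|I-S_{yy}\Omega_0|_\infty\leq|I-ZZ^{\mathrm T}\Omega_0|_\infty+3\lambda_nDM_p\leq(1+18M_p\rho_n)\lambda_n. \tag{A4}$$

Thus $\Omega_0$ is feasible in (4). Each column of $\hat\Omega_1$ therefore has $\ell_1$ norm at most that of the corresponding column of $\Omega_0$, and so at most $M_p$. The identity
$$\hat\Omega_1-\Omega_0=(I-S_{yy}\Omega_0)^{\mathrm T}\hat\Omega_1-\Omega_0(I-S_{yy}\hat\Omega_1)$$
then gives $|\hat\Omega_1-\Omega_0|_\infty\leq2M_p\tau_n$.

Symmetrization preserves this bound because $\Omega_0$ is symmetric, and it preserves the comparison of column norms because $|\hat\omega_{ij}|\leq|\hat\omega^1_{ij}|$. By Lemma A2, every column of $\hat\Omega-\Omega_0$ has $\ell_1$ norm at most $2s_2(p)(2M_p\tau_n)^{1-\delta_2}$. This matrix is symmetric, so the same bound holds for its rows and for its spectral norm. $\square$

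*Proof of Theorem* 3. Condition 1 and (7) give (5) for large $n$. As $1/N_q\leq\lambda_{\min}(\Sigma_x)\leq K/\eta\leq b$, assumption (8) gives $M_p\rho_n\leq bCC_1$. Apply Theorem 2. $\square$

This completes the proof of the main result. The remaining proofs concern the extension and the examples.

*Proof of Theorem* 4. We use a form of the restricted eigenvalue argument (Bickel et al., 2009). Let $h$ and $\beta$ be corresponding rows of $\Delta$ and $\Gamma_0$, written as column vectors, and put $t=N_q\lambda_n(2+D)$. By (A2),
$$\textstyle\sum_jh_j^2\leq N_qh^{\mathrm T}\Sigma_xh\leq t|h|_1.$$
Since $|h_j|\leq h_j^2/(4t)+t$, we have $\min(|h_j|,|\beta_j|)\leq h_j^2/(4t)+\min(t,|\beta_j|)$. The first inequality of Lemma A2 now gives $|h|_1\leq|h|_1/2+2s_1(q)t^{1-\delta_1}$, so (A3) holds with $2\rho_n$ in place of $\rho_n$. The proofs of Theorems 2 and 3 then apply with this replacement. $\square$

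*Proof of Proposition* 1. Take $p=1$, $q=\lfloor n^{1/3}\rfloor$, $\Gamma_0=1_q^{\mathrm T}$, $x\sim N(\mu1_q,I)$ and $z\sim N(0,1/M_p)$, where $1_q$ is a vector of ones, $\mu\in\{0,1\}$ and $M_p\geq1$. Conditions 1–4 hold with fixed $\eta$ and $K$, $\delta_1=\delta_2=0$, $s_1(q)=q$ and $s_2(p)=N_q=C_0=1$. Also $q\lambda_n\to0$, which gives (7), while $q^2\lambda_n\to\infty$. Let $n$ be large. The event of Lemma A1 has probability at least $1-32/q$, and on it $D\leq1$. Whenever the scalar $S_{yy}$ is positive, $1/S_{yy}$ is feasible in (4), so $|\hat\Omega|\leq1/S_{yy}$.

(i) Let $\mu=M_p=1$, so that (8) holds. The vector $(1-\lambda_n/4)\Gamma_0$ is feasible in (2), because its constraint value is at most $\lambda_n/2+\lambda_n(1+q\lambda_n)/4\leq\lambda_n$. Hence $\hat\Gamma1_q\leq q(1-\lambda_n/4)$, and the mean residual satisfies
$$m=\bar z-\Delta1_q-\Delta(\bar x-1_q)\geq q\lambda_n/4-2\lambda_n\geq q\lambda_n/5.$$
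By (A4), the centred residual variance is at least $1-4\lambda_n$. The uncentred $S_{yy}$ exceeds it by $m^2$, and so is at least $1+q^2\lambda_n^2/30$. Thus $\Omega_0-\hat\Omega\geq q^2\lambda_n^2/31$, and the ratio of this to $r_n$ tends to infinity.

(ii) Let $\mu=0$ and $M_p=4/\lambda_n^2$. Since $D\leq1<q$, we have $\hat\Gamma\neq0$. Some constraint in (2) is therefore active, for otherwise $\hat\Gamma$ could be shrunk. The corresponding covariate has sample covariance $\pm\lambda_n$ with the residuals and sample variance at most 2. By the Cauchy–Schwarz inequality, $S_{yy}\geq\lambda_n^2/2$ in either case of (3). Hence $|\hat\Omega|\leq M_p/2$, whereas $\Omega_0=M_p$. $\square$
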